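# Polynomial Worst-case Overshoot of the Euclidean Signum Consensus Protocol under Heading Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Besselink, Wu, Sandberg and Johansson proved that their direction-preserving signum protocol, with one continuous agent, reaches consensus in finite time and leaves balls invariant. We determine how much invariance remains when headings are wrong by up to $\theta\le1$ radian. We treat the Euclidean signum in dimension $k\ge2$, on connected unweighted undirected graphs with $n$ nodes. Finite-time consensus persists. However, on *every* graph of maximum degree $d$, some admissible error carries an agent to at least $\frac12n^{c_d\theta^2}$ times the initial radius. The order $\theta^2$ of the exponent is optimal: the overshoot is at most $4n^{C\theta^2}$ if the continuous agent has speed at most $\theta^2$, which is automatic for a small initial radius. The component-wise signum, evaluated in a common frame, keeps its invariant cube whenever $\theta\sqrt k<1$.

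## 1. Introduction

A group of vehicles that is asked to meet must usually stay in a safe region on the way. Signum feedback gives agreement in finite time with bounded speeds [2]. For vector states, Wei et al. [1] let each agent but one move at unit speed toward the mean of its neighbors, and proved that no agent leaves a ball containing the initial states. Their proof uses exact preservation of direction. This paper asks how far that hypothesis can be relaxed.

Earlier work on imperfect implementations is of two kinds. The first concerns scalar signum protocols with disturbances, where one can follow the largest and smallest state; see [3] for sharp consensus times. The second concerns linear protocols with rotated frames, for which stability conditions and steady drifts have been studied [4, 5].

The closest quantitative result that we know is also linear. By [6], a Laplacian flow rotated through a fixed angle $\theta$ contracts $\ell_p$ when $|1-2/p|\le\cos\theta$. Its overshoot is therefore at most $n^{\sin^2(\theta/2)}$. This gives no lower bound, and it covers neither normalized inputs nor errors that vary with the agent and with time.

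We make four contributions, all for unweighted undirected graphs. First, on binary trees in the plane, an arbitrarily small constant bias shared by the signum agents causes an overshoot polynomial in $n$. Second, no bounded-degree topology avoids the problem. With state- and time-dependent errors, the overshoot is at least $\frac12n^{c_d\theta^2}$ on every such connected graph, wherever the continuous agent is placed. Third, when that agent is slow, we prove an upper bound whose exponent has the same order, uniformly in the graph and the dimension. In that regime, bounded-degree networks keep a bounded overshoot exactly when $\theta=O(1/\sqrt{\ln n})$. Finally, a standard argument shows that the coarser component-wise protocol of [1] tolerates actuation errors of a size independent of $n$.

Several tools are borrowed. Logarithmic spirals are familiar from cyclic pursuit with an offset angle [7]. The iteration in Example 2 is of Lieb–Robinson type [8]. Lemma 4 uses a discrete Alt–Caffarelli functional [9], and the weighted energy estimates are in the spirit of Davies [10].

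Section 2 collects background, and Section 3 states the problem. Section 4 contains the results and proofs. Section 5 concludes.

**Notation.** The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. We put $\operatorname{sign}(y)=y/|y|$ and $\operatorname{sign}(0)=0$, and write $\operatorname{sign}_c$ for the component-wise signum. The plane of the first two coordinates is identified with $\mathbb C$, with imaginary unit $\iota$. Differential inequalities hold almost everywhere.

## 2. Preliminaries

Throughout, $\mathcal G$ is a connected simple undirected graph with unit weights on $\mathcal I=\{1,\dots,n\}$, where $n\ge3$. Node $i$ has degree $d_i\le d$, and $j\sim i$ denotes adjacency. For a scalar- or vector-valued function $a$ on $\mathcal I$, let
$$\Delta a_i=\sum_{j\sim i}(a_j-a_i).$$
Orient the edges arbitrarily. On an edge $e$ from $i$ to $j$, put $\nabla a=a_j-a_i$ and $\bar a=(a_i+a_j)/2$. Then, for scalar $w$,
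$$\sum_i w_i\langle a_i,\Delta b_i\rangle=-\sum_e\langle \bar w\,\nabla a+\bar a\,\nabla w,\ \nabla b\rangle. \tag{1}$$
The energy and the radius of a state $x\in(\mathbb R^k)^n$ are
$$E=\tfrac12\sum_e|\nabla x|^2,\qquad \rho=\max_i|x_i|.$$
We have $E\le n^2\rho^2$. By Cauchy–Schwarz, both $|x_i-x_j|$ and $|\Delta x_i|$ are at most $\sqrt{2nE}$.

If $g(t,x)$ is Borel and locally bounded, Filippov solutions of $\dot x=g(t,x)$ exist and continue as long as they stay bounded [11, §7]. The Filippov set $\mathcal F[g](t,x)$ lies in the convex hull of the limit points of $g(t,x')$ as $x'\to x$. This gives the first of two standard facts.

**(F)** Suppose that, for each $t$, a constraint on $(x,u)$ is closed, is convex in $u$, and holds for $u=g(t,x)$. Then it holds for $u=\dot x$ along every Filippov solution.

**(M)** At almost every time, the maximum of finitely many absolutely continuous functions has the same derivative as each function attaining it.

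## 3. Problem formulation

Let $x_i\in\mathbb R^k$ with $k\ge2$, and put $z_i=\Delta x_i$. The Euclidean protocol of [1] is
$$\dot x_1=f(z_1),\qquad \dot x_i=\operatorname{sign}(z_i)\quad(i\ge2). \tag{2}$$
Here $f$ is locally Lipschitz, $f(0)=0$, and $f(y)$ is a positive multiple of $y$ for $y\ne0$. Any node may carry the label 1. By [1], every Filippov solution of (2) has nonincreasing $\rho$ and reaches static consensus in finite time.

Fix $0<\theta\le1$, and allow each signum agent to miss its heading by up to $\theta$:
$$\dot x_1=f(z_1),\qquad |\dot x_i|\le1,\quad\langle\dot x_i,z_i\rangle\ge|z_i|\cos\theta\quad(i\ge2). \tag{3}$$
For $z_i\neq0$, the admissible velocities form the convex hull of the unit vectors within angle $\theta$ of $z_i$. For $z_i=0$ they form the unit ball, as for the Filippov solutions of (2). A *solution* is an absolutely continuous function satisfying (3). By (F), this covers the Filippov solutions of every unit-speed feedback with heading error at most $\theta$.

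Given $R>0$, consider all solutions with $\rho(0)\le R$. The *overshoot* $\Omega$ is the supremum of $\rho(t)/R$ over these solutions and all $t\ge0$. The *normalized settling time* $\mathcal T$ is the supremum of their times to static consensus, divided by $R$.

**Aim.** Determine the growth of $\Omega$ in terms of $n$ and $\theta$.

Replacing $x(t)$ by $x(Rt)/R$ only replaces $f$ by $f(R\,\cdot)$. We therefore take $R=1$ in the proofs of Section 4.1.

## 4. Main results

We treat the two signum functions of [1] in turn.

### 4.1 Direction-preserving signum

The energy argument of [1] still gives convergence. It also gives a first bound on the overshoot.

**Proposition 1.** *Let $J=\sum_{i\ge2}|z_i|$. Every solution of (3) satisfies*
$$\dot E\le-J/2,\qquad\dot\rho\le\sin\theta,$$
*and, for each $t$, reaches static consensus by time $t+3\sqrt{nE(t)}$. Moreover,*
$$\Omega\le1+\theta\mathcal T\le4n^{6\theta}.$$

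*Proof.* By (1), $\dot E=-\sum_i\langle\dot x_i,z_i\rangle\le-J\cos\theta\le-J/2$. Also,
$$2E=-\sum_{i\ge2}\langle x_i-x_1,z_i\rangle\le J\max_i|x_i-x_1|. \tag{4}$$
Hence $J\ge\sqrt{2E/n}$, and $\sqrt{2E}$ decreases at rate at least $1/(2\sqrt n)$ until it vanishes. Afterwards $z_1=0$, so the consensus is static.

Away from consensus, connectivity provides an agent $i$ with $|x_i|=\rho$ that has a neighbor at a different position. Then $\langle z_i,x_i\rangle<0$. Its velocity is a nonnegative multiple of $z_i$ plus a vector of length at most $\sin\theta$. By (M), $\dot\rho\le\sin\theta$, and so $\Omega\le1+\theta\mathcal T$.

Finally, (4) gives $J\ge E/(1+\theta t)$. Thus $E(t)\le n^2(1+\theta t)^{-1/(2\theta)}$. When $1+\theta t=n^{6\theta}$, we have $E\le1/n$, and at most three further time units are needed. ∎

Our lower bounds compare solutions with a family of spirals. Given $\sigma\in(0,\pi/2)$ and phases $\phi_i$, put
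$$r(t)=1+t\sin\sigma,\qquad x_i^*(t)=r\exp\big(\iota\cot\sigma\,\ln r+\iota\phi_i\big). \tag{5}$$
The velocities $u_i^*=\dot x_i^*=\iota e^{-\iota\sigma}x_i^*/r$ are unit vectors. We write $z^*=\Delta x^*$ and $y=x-x^*$.

**Example 2 (a constant bias).** Let $k=2$. Take the complete binary tree of depth $2m$, with $m\ge3$ and root 1, so that $n=2^{2m+1}-1$. Let
$$\dot x_1=f(z_1),\qquad\dot x_i=e^{-\iota\theta}\operatorname{sign}(z_i)\quad(i\ge2).$$
Set $\sigma=\theta/2$ and $\nu=2\arctan(\frac13\tan\sigma)$, and let $\phi_i$ be $\nu$ times the depth of $i$. We claim that *every* Filippov solution from $x^*(0)$ reaches the radius
$$\tfrac12\exp\big(m\sin^2(\theta/2)/100\big).$$

At a node other than the root or a leaf,
$$z_i^*=(e^{-\iota\nu}+2e^{\iota\nu}-3)\,x_i^*=\frac{\sin\nu}{\cos\sigma}\,\iota e^{\iota\sigma}x_i^*.$$
So $x^*$ satisfies the differential equation there, and $|z_i^*|\ge\frac23r\sin\sigma$. It follows that
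$$|\dot y_i|\le\frac{2|z_i-z_i^*|}{|z_i^*|}\le\frac{18}{r\sin\sigma}\max_{j=i\text{ or }j\sim i}|y_j|.$$
The first inequality also holds when $z_i=0$, since its right side is then 2.

Choose $T$ with $\ln r(T)=m\sin^2\sigma/100$. Let $\varepsilon_l(t)$ be the maximum of $|y_i(t)|$ over depths in $[l,2m-l]$. Proposition 1 gives $\varepsilon_0\le3r(T)$ on $[0,T]$. Furthermore,
$$\varepsilon_{l+1}(t)\le\int_0^t\frac{18\,\varepsilon_l(s)}{r(s)\sin\sigma}\,ds,\qquad\int_0^T\frac{18\,ds}{r(s)\sin\sigma}=0.18\,m.$$
Iteration yields
$$\varepsilon_m(T)\le3r(T)\frac{(0.18m)^m}{m!}\le3r(T)\,2^{-m}\le\frac{r(T)}2,$$
which proves the claim.

The example has an exponent of order $\theta^2$, whereas Proposition 1 has one of order $\theta$. We shall extend the former to all bounded-degree graphs, and show that it is the correct order under the following condition.

**Assumption 3.** Along the solutions considered, $|\dot x_1|\le\theta^2$.

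Since $E$ is nonincreasing, $|z_1|\le\sqrt2\,n^{3/2}R$. For any given $f$, $n$ and $\theta$, the assumption therefore holds for all sufficiently small $R$. It holds for every $R$ if $f$ saturates at $\theta^2$. It is used only in the upper bound.

The first lemma finds, on an arbitrary graph, a substitute for the harmonic function $2^{-\text{depth}}$ of the tree.

**Lemma 4.** *Let $K=d+1$. There are $n_0$ and $c>0$, depending only on $d$, with the following property. If $n\ge n_0$, there exist a set $U\subset\mathcal I\setminus\{1\}$, positive functions $H,h$ on $\mathcal I$, and $Q>0$ such that, with*
$$\ell_{ij}=\ln(H_j/H_i),\qquad q_i=\sum_{j\sim i}\ell_{ij}^2,$$

1. *$\Delta H=0$ on $U$, and $\frac12|\ln(h_j/h_i)|\le|\ell_{ij}|\le\ln K$ on every edge;*
2. *$h=1$ outside $U$ and at the neighbors of node 1;*
3. *$\sum_iq_i\le2Q$ and $\sum_{i\notin U}\sum_{j\sim i}|\ell_{ij}|\le2Q$;*
4. *$\sum_{i\in U}h_iq_i\ge c\,n^{1/4}Q$.*

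*Proof.* Among functions $G:\mathcal I\to[0,1]$ with $G_1=1$, choose a minimizer of the lower semicontinuous functional
$$\sum_e(\nabla G)^2+\frac{2d}{n}\,\#\{i:G_i>0\}.$$
The indicator of node 1 has value less than $2d$, so $A=\{i:G_i=0\}$ is nonempty. Put $U=\mathcal I\setminus(A\cup\{1\})$.

For $i\ne1$, replacing $G_i$ by the mean over its neighbors lowers the first sum by $(\Delta G_i)^2/d_i$. Minimality therefore gives
$$\Delta G=0\ \text{ on }U,\qquad0\le\Delta G\le\eta:=d\sqrt{2/n}\ \text{ on }A.$$
Let $H=G+\eta$. Since $\Delta G_1\le0$, every node satisfies $\sum_{j\sim i}H_j\le d_iH_i+\eta\le KH_i$. Hence $|\ell_{ij}|\le\ln K$. Define
$$h_i=\Big(\max\big\{1,\ \min\{H_i/\eta,\ 1/(KH_i)\}\big\}\Big)^2.$$
We have $H=\eta$ on $A$, and $H\ge1/K$ at node 1 and its neighbors. Statements 1 and 2 follow.

Put $I=-\Delta H_1=\sum_{i\in A}\Delta H_i$ and $Q=I/\eta$. For any real function $\psi$, (1) gives
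$$\sum_e\nabla\psi(H)\,\nabla H=I\,\big(\psi(1+\eta)-\psi(\eta)\big). \tag{6}$$
The choice $\psi(s)=s$ shows that $I>0$. For $\psi(s)=-1/s$, each summand equals $4\sinh^2(\ell_{ij}/2)\ge\ell_{ij}^2$, and so $\sum_iq_i\le2Q$.

Next, $|\ell_{ij}|\le|H_j-H_i|/\eta$, and every node outside $U$ is a global extremum of $H$. The second sum in statement 3 is therefore at most $\sum_{i\notin U}|\Delta H_i|/\eta=2Q$.

For large $n$, the number $\gamma=\sqrt{\eta/K}$ lies in $(\eta,1)$. Take $\psi(s)=\min\{s,\gamma\}$ in (6). An edge contributes only if its lower endpoint $i$ has $H_i<\gamma$, in which case $h_i=H_i^2/\eta^2$. Its contribution is at most $(\nabla H)^2\le K^2\eta^2h_i\ell_{ij}^2$. Consequently,
$$\sum_ih_iq_i\ge K^{-2}(\gamma/\eta-1)\,Q.$$
Here $\gamma/\eta=(\sqrt2Kd)^{-1/2}n^{1/4}$, and the nodes outside $U$ contribute at most $2Q$. This proves statement 4 for large $n$. ∎

The second lemma shows that the energy decays much faster than (4) suggests. A natural quantity to follow is a weighted sum of the $|z_i|$. Its derivative, however, contains the Laplacian of the heading errors, which is not controlled by that sum. We remove this term by passing the state through a fast filter.

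**Lemma 5.** *Let $\lambda\ge1$, $\epsilon=10^{-4}/\lambda$ and $T=11\sqrt\lambda$. Let $x$ be absolutely continuous on $[0,T]$, with $x_1\equiv0$ and*
$$|x_i|\le1,\qquad|\dot x_i|\le1,\qquad\langle\dot x_i,z_i\rangle\ge(1-\epsilon)|z_i|\qquad(i\ge2).$$
*Then $E(T)\le e^{-\lambda/2}E(0)$.*

*Proof.* Put $u=\dot x$, $\alpha=1-\epsilon$, $a=1/100$ and $\tau=a\lambda^{-3/2}$. Then
$$\epsilon/\tau=\tau\lambda^2=a\sqrt\lambda,\qquad\tau\sqrt\lambda\le\tau\lambda\le a.$$
Since $\dot E\le-\alpha J$, some $t_0\in[0,1]$ has $\alpha J(t_0)\le E(0)$. For $t\ge t_0$, define
$$\tau\dot v=x-v,\quad v(t_0)=x(t_0),\qquad b=\dot v,\qquad\zeta=\Delta v.$$
Thus $v=x-\tau b$, $\tau\dot b=u-b$ and $\dot\zeta=\Delta b=(z-\zeta)/\tau$. In particular, $|v_i|,|b_i|\le1$ and $v_1=b_1=0$.

Let $w_i=e^{\lambda|x_i|^2/2}$, so that $|\dot w_i|\le\lambda w_i$. Unmarked sums below run over the nodes $i\ge2$. In each use of (1), the term $i=1$ vanishes. Define
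$$S=\sum w|\zeta|,\qquad N=\sum w\big(|\zeta|-\langle u,\zeta\rangle\big)\ge0,\qquad P=\sum w\langle b,\zeta\rangle,$$
$$B=\sum_e\bar w|\nabla b|^2,\qquad V=\lambda\sum_e\bar w|\nabla x|^2,\qquad X=\sum_e\frac{(\nabla w)^2}{\bar w},$$
and $D=B+V+X$. We proceed in three steps.

*(1) The derivative of $\alpha S+\frac\tau2B$.* At each node $i\ge2$,
$$\tfrac{d}{dt}|\zeta|\le(|z|-|\zeta|)/\tau,\qquad\alpha|z|\le\langle u,\zeta\rangle+\tau\langle u,\Delta b\rangle.$$
Therefore
$$\alpha\sum w\tfrac d{dt}|\zeta|\le\sum w\langle u,\Delta b\rangle+a\sqrt\lambda\,S-N/\tau. \tag{7}$$
Apply (1) to the sum on the right and add $\frac\tau2\dot B$. The terms containing $\nabla u$ cancel, which leaves
$$\sum w\langle u,\Delta b\rangle+\tfrac\tau2\dot B\le-B+\sqrt{XB}+\tfrac a2B. \tag{8}$$

For the derivative of the weights, use $\dot w=\lambda w\langle x,u\rangle$ and $\big||\zeta|u-\zeta\big|^2\le2|\zeta|(|\zeta|-\langle u,\zeta\rangle)$. These give
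$$\sum\dot w|\zeta|-\lambda\sum w\langle x,\zeta\rangle\le\lambda\sqrt{2SN}\le\frac N{2\tau}+a\sqrt\lambda\,S. \tag{9}$$
On each edge, $\lambda\langle\bar x,\nabla x\rangle=\nabla\ln w$. Also $\nabla w\,\nabla\ln w\ge(\nabla w)^2/\bar w$, because the logarithmic mean is at most the arithmetic mean. Hence
$$\begin{aligned}\lambda\sum w\langle x,\zeta\rangle&=-\lambda\sum_e\langle\bar w\nabla x+\bar x\nabla w,\ \nabla x-\tau\nabla b\rangle\\&\le-V-X+a\big(\sqrt{VB}+\sqrt{XB}\big)\le-V-X+aD.\end{aligned} \tag{10}$$
Combining (7)–(10) with $\sqrt{XB}\le D/2$ yields
$$\frac d{dt}\Big(\alpha S+\frac\tau2B\Big)\le2a\sqrt\lambda\,S-\frac N{2\tau}-0.4\,D. \tag{11}$$

*(2) The derivative of $P$.* By (1) and Cauchy–Schwarz,
$$\sqrt\lambda\,|P|\le(\sqrt B+\sqrt X)(\sqrt V+a\sqrt B)\le(1+2a)D,$$
and $\sum w\langle b,\Delta b\rangle\ge-B-\sqrt{XB}\ge-2D$. Differentiation gives
$$\tau\dot P=S-N-P+\tau\sum w\langle b,\Delta b\rangle+\tau\sum\dot w\langle b,\zeta\rangle.$$
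It follows that
$$\tau\sqrt\lambda\,\dot P\ge(1-a)\sqrt\lambda\,S-\sqrt\lambda\,N-(1+4a)D. \tag{12}$$

*(3) A Lyapunov function.* Let
$$F=\alpha S+\tfrac\tau2B-\tfrac14\tau\sqrt\lambda\,P.$$
Since $|P|\le S$, we have $0.99S+\frac\tau2B\le F\le1.01S+\frac\tau2B$. By (11) and (12),
$$\dot F\le-0.22\sqrt\lambda\,S-0.14\,D\le-\tfrac15\sqrt\lambda\,F.$$
At time $t_0$ we have $b=0$, so $F(t_0)\le e^{\lambda/2}\alpha J(t_0)\le e^{\lambda/2}E(0)$. Moreover, $\sum_e|\nabla v|^2=-\sum\langle v,\zeta\rangle\le S$, and hence $E\le S+\tau^2B\le2F$. As $T-t_0\ge10\sqrt\lambda$,
$$E(T)\le2e^{\lambda/2-2\lambda}E(0)\le e^{-\lambda/2}E(0).\qquad∎$$

The two lemmas lead to the main theorem.

**Theorem 6.** *Consider (3) with $k\ge2$ and $0<\theta\le1$, on a connected unweighted undirected graph with $n\ge3$ nodes and maximum degree at most $d$.*

*(i) There is $c_d>0$, depending only on $d$, such that for every $f$ as in Section 3 and every $R>0$,*
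$$\Omega\ge\tfrac12\,n^{c_d\theta^2}.$$
*This radius is reached by a Filippov solution of a time-varying unit-speed feedback with heading error at most $\theta$.*

*(ii) There is an absolute constant $C$ such that, under Assumption 3,*
$$\Omega\le1+\theta\mathcal T\le4\,n^{C\theta^2}.$$

*Proof.* We prove the lower bound first.

*Lower bound.* In this part, $C'$ denotes constants depending only on $d$. Suppose for now that $n\ge n_0$, and take the objects of Lemma 4. Use the spiral (5) with
$$\sigma=\theta/8,\qquad\phi_i=-\nu\ln H_i,\qquad\nu=\theta/(16K).$$

*(1) The spiral is admissible on $U$.* We have $z_i^*=(-\mu_i+\iota\beta_i)x_i^*$, where
$$\mu_i=\sum_{j\sim i}(1-\cos\nu\ell_{ij}),\qquad\beta_i=-\sum_{j\sim i}\sin\nu\ell_{ij}.$$
For $i\in U$, harmonicity says that $\sum_{j\sim i}(e^{\ell_{ij}}-1)=0$. Therefore
$$\begin{aligned}\beta_i&=\sum_{j\sim i}\big[\nu(e^{\ell_{ij}}-1-\ell_{ij})+\nu\ell_{ij}-\sin\nu\ell_{ij}\big]\\&\ge\nu q_i\Big(\frac1{2K}-\frac{\nu^2\ln K}6\Big)\ge\frac{\nu q_i}{4K}.\end{aligned}$$
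Also $0\le\mu_i\le\nu^2q_i/2\le\theta\beta_i/8$. Put $\kappa=1/(768K^2)$. For $i\in U$ we obtain
$$|z_i^*|\ge12\kappa\theta rq_i,\qquad\angle(z_i^*,u_i^*)\le\theta/4\ \text{ if }z_i^*\ne0. \tag{13}$$

*(2) The feedback.* Each agent $i\ge2$ follows its spiral heading whenever that is allowed:
$$g_i(t,z)=\begin{cases}u_i^*(t)&\text{if }\langle u_i^*(t),z\rangle\ge|z|\cos\theta,\\z/|z|&\text{otherwise.}\end{cases}$$
The value $u=g_i(t,z)$ is a unit vector with heading error at most $\theta$. For $i\in U$, it satisfies
$$\langle u-u_i^*,z\rangle\ge0,\qquad\langle u_i^*-u,z_i^*\rangle\ge\tfrac16|z_i^*|\,|u-u_i^*|^2. \tag{14}$$
Only the second inequality needs checking, and only when $u\ne u_i^*$ and $z_i^*\ne0$. In that case $s=|u-u_i^*|\ge2\sin(\theta/2)\ge3\theta/4$. By (13),
$$\langle u_i^*-u,\operatorname{sign}(z_i^*)\rangle\ge s^2/2-s\theta/4\ge s^2/6.$$

Let $x$ be a Filippov solution of $\dot x_1=f(z_1)$, $\dot x_i=g_i(t,z_i)$, with $x(0)=x^*(0)$. By (F), it satisfies (3) and (14). By Proposition 1, it exists for all time. From (13) and (14),
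$$\langle z_i-z_i^*,\dot y_i\rangle\ge2\kappa\theta rq_i|\dot y_i|^2\qquad(i\in U). \tag{15}$$

*(3) A weighted error estimate.* Put
$$Y=\tfrac12\sum_e\bar h|\nabla y|^2,\qquad W=\sum_{i\in U}h_iq_i|\dot y_i|^2.$$
Then $Y(0)=0$ and
$$\dot Y=-\sum_ih_i\langle z_i-z_i^*,\dot y_i\rangle+\sum_i\Gamma_i,\qquad\Gamma_i=-\tfrac12\sum_{j\sim i}(h_j-h_i)\langle y_j-y_i,\dot y_i\rangle.$$
Lemma 4 gives $\Gamma_1=0$ and $|h_j-h_i|\le2K^2h_i|\ell_{ij}|$. Hence, by Young's inequality,
$$\Gamma_i\le\kappa\theta rh_iq_i|\dot y_i|^2+\frac{C'}{\theta r}\,h_i\sum_{j\sim i}|y_j-y_i|^2.$$
Note that $\sum_ih_i\sum_{j\sim i}|y_j-y_i|^2=4Y$.

For $i\in U$ we use (15). For $i\notin U$ with $i\ge2$, we use $h_i=1$ and $|\dot y_i|\le2$. For agent 1, the inequality $\langle z_1,\dot x_1\rangle\ge0$ gives
$$-\langle z_1-z_1^*,\dot y_1\rangle\le|z_1|+|z_1^*|(1+|\dot x_1|).$$
Moreover, $|z_1|\le J$ because the $z_i$ sum to zero. Lemma 4 gives $\sum_{i\notin U}|z_i^*|\le2\nu rQ$ and $\sum_iq_i\le2Q$. Summing over all nodes, we find
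$$\dot Y+\kappa\theta W\le\frac{C'}{\theta r}Y+4J+C'rQ(1+|\dot x_1|). \tag{16}$$

The source terms have controlled integrals. Proposition 1 gives
$$\int_0^\infty J\,dt\le2E(0)\le\tfrac12\nu^2\sum_iq_i\le Q.$$
Since $f$ preserves direction and the other agents have speed at most one, $\frac d{dt}|z_1|\le d_1(1-|\dot x_1|)$. Thus $\int_0^T|\dot x_1|\,dt\le T+2$.

*(4) Some agent stays near its spiral.* Let $\Lambda\ge2$, and choose $T$ with $r(T)=\Lambda$. Then $T\le C'\Lambda/\theta$ and $\int_0^Tdt/r=\ln\Lambda/\sin\sigma$. Gronwall's inequality applied to (16) gives
$$T\int_0^TW\,dt\le C'\theta^{-3}\Lambda^{3+C'/\theta^2}Q.$$
Now use statement 4 of Lemma 4, together with $1/\theta\le2^{1/\theta^2}\le\Lambda^{1/\theta^2}$. Some $i\in U$ satisfies
$$|y_i(T)|^2\le T\int_0^T|\dot y_i|^2dt\le\Lambda^{C_1/\theta^2}n^{-1/4},$$
where $C_1$ depends only on $d$. Enlarge $C_1$ so that $2^{4C_1}\ge n_0$.

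Finally, for arbitrary $n$, take $\Lambda=n^{\theta^2/(4C_1)}$. If $\Lambda\ge2$, then $n\ge n_0$, and the estimate gives $|x_i(T)|\ge\Lambda-1\ge\Lambda/2$. If $\Lambda<2$, an initial radius of 1 already exceeds $\Lambda/2$. This proves (i) with $c_d=1/(4C_1)$.

*Upper bound.* For $\theta>1/200$, Proposition 1 suffices, since then $6\theta\le1200\theta^2$. Let $\theta\le1/200$ and $\lambda=(200\theta)^{-2}$, so that $\epsilon=4\theta^2$ in Lemma 5.

Suppose $\rho(t)\le\varrho$. Then $\rho\le2\varrho$ on $[t,t+\varrho/\theta]$. Consider
$$\tilde x_i(s)=\frac1{4\varrho}\,(x_i-x_1)\Big(t+\frac{4\varrho s}{1+\theta^2}\Big),\qquad0\le s\le11\sqrt\lambda.$$
The times involved lie in $[t,t+\varrho/\theta]$. By Assumption 3, $\tilde x$ satisfies the hypotheses of Lemma 5, because
$$\frac{\cos\theta-\theta^2}{1+\theta^2}\ge1-4\theta^2.$$
Hence $E(t+\varrho/\theta)\le e^{-\lambda/2}E(t)$.

By induction, at the times $t_m=(2^m-1)/\theta$ we have
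$$\rho(t_m)\le2^m,\qquad E(t_m)\le n^2e^{-m\lambda/2}.$$
For $m=\lceil6\lambda^{-1}\ln n\rceil$, the energy is at most $1/n$. Proposition 1 then gives $\mathcal T\le t_m+3$, and so
$$1+\theta\mathcal T\le2^m+3\theta\le4n^{6/\lambda}.$$
Since $6/\lambda$ is an absolute multiple of $\theta^2$, (ii) follows. ∎

**Corollary 7.** *Consider a sequence of systems as in Theorem 6, with uniformly bounded degrees and error levels $\theta_n$, satisfying Assumption 3. The overshoots are bounded if and only if $\theta_n^2\ln n$ is bounded.*

**Remark 8.** Neither graph hypothesis can be dropped.

- *Degree.* Take a star centered at agent 1, with $\theta\le1/2$ and Assumption 3. Each leaf approaches the center at rate at least $\cos\theta-\theta^2\ge1/2$. Hence $\mathcal T\le4$ and $\Omega\le3$ for all $n$.
- *Weights.* The argument of Example 2 applies unchanged to a path with $2m+1$ nodes whose edge weights double at each step. With general weights, the overshoot can therefore be exponential in $n$.

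### 4.2 Component-wise signum

Suppose now that the signum agents evaluate $\operatorname{sign}_c(z_i)$ exactly, in a common frame, and that the commanded velocity is then turned through an angle of at most $\theta$. A command has length at most $\sqrt k$, so the motion satisfies
$$\dot x_1=f(z_1),\qquad\dot x_i\in\mathcal F[\operatorname{sign}_c](z_i)+\{p:|p|\le\theta\sqrt k\}\quad(i\ge2). \tag{17}$$
Here $f$ may be direction preserving or component-wise sign preserving. The usual scalar argument, as in [2, 3], applies to each coordinate.

**Proposition 9.** *If $\theta\sqrt k<1$, every solution of (17) that starts in $\{x:\max_i\|x_i\|_\infty\le R\}$ stays there. It reaches static consensus by time $2R/(1-\theta\sqrt k)$.*

*Proof.* Fix a coordinate, and let $M$ be its maximum over the agents. If agent 1 attains $M$, then $\dot M\le0$ by (M). Otherwise, some signum agent attains $M$ and has a neighbor that does not. Its input is negative in this coordinate, so $\dot M\le-(1-\theta\sqrt k)$.

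The minimum behaves symmetrically, which proves invariance. While the two extremes differ, agent 1 attains at most one of them. Their difference therefore decreases at rate at least $1-\theta\sqrt k$. Once it vanishes, monotonicity keeps both extremes constant. ∎

## 5. Conclusion

The two guarantees that [1] gives for the Euclidean direction-preserving protocol respond differently to heading errors. Finite-time consensus survives. Invariance fails by a polynomial factor on every connected unweighted graph of bounded degree, and for a slow continuous agent the exponent has order exactly $\theta^2$. The component-wise protocol, given a common frame, keeps both guarantees under small actuation errors.

Our constants $c_d$ and $C$ are crude and far apart, so Theorem 6 is a scaling law and not a numerical design rule. We have not determined the leading constant, nor whether Assumption 3 can be removed from the upper bound. Without that assumption, the upper bound proved here is $4n^{6\theta}$.
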